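# Configuration Spaces of Graphs and Connectivity Properties of Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok proved that a weighted graph with $k$ edges which is realizable in some Euclidean space is realizable in dimension $r=[(\sqrt{8k+1}-1)/2]$. We prove that for every $d\ge r$ the space of all its realizations in $\mathbb R^d$ is $(d-r-1)$-connected. This is sharp, and it holds for every solvable system of $k$ vectorial quadratic equations.

Our main theorem replaces the number of equations by a convexity condition. Suppose that some linear combination of the forms is positive definite, and that the restriction of the quadratic map to the kernel of each nonzero combination has a convex image in dimension $p$. Then the nonempty fibers in dimension $d>p$ are $(d-p-2)$-connected, and for almost every solvable right-hand side the least squares problem has no spurious local minima.

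For a connected graph and $d\ge 2p$ we determine the worst-case connectivity to within one. It is $d-s-1$ or $d-s-2$, where $s$ is the largest dimension of a prestress stable framework whose stress matrix has maximal rank and at most one negative eigenvalue.

## 1. Introduction. Main Results

Let $G$ be a connected simple graph with vertices $0,1,\dots,n$, with $k\ge1$ edges, and with nonnegative weights $\rho_{ij}$ on the edges. A *realization* in $\mathbb R^d$ is a choice of points $v_0=0,v_1,\dots,v_n\in\mathbb R^d$ such that

$$(1.1)\qquad \|v_i-v_j\|^2=\rho_{ij}^2\quad\text{for every edge } ij .$$

The set of realizations is the *configuration space*. The weights are *realizable* if this set is nonempty for some $d$. Barvinok [3] showed that it is then nonempty already in dimension

$$r(k)=\left[\frac{\sqrt{8k+1}-1}{2}\right],$$

the largest $r$ with $\binom{r+1}2\le k$ (see also Pataki [21]).

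For a molecule or a mechanism, existence is only the first question. One also asks whether any realization can be moved to any other, and what the configuration space looks like. In low dimension it can be almost anything: by a theorem of Kapovich and Millson [16], every closed connected manifold is a component of a planar configuration space taken modulo rigid motions. Much is known for special graphs, above all for cycles (see [15]). Here we ask how the topology simplifies, for an arbitrary graph, as $d$ grows.

A space is *$m$-connected* if it is nonempty and every map into it from a sphere of dimension at most $m$ extends over the ball. Thus "$(-1)$-connected" means nonempty and "$0$-connected" means path-connected. For $m<-1$ the term imposes no condition.

**(1.2) Vectorial Quadratic Maps.** We use the setting of [3]. Write $v_1,\dots,v_n\in\mathbb R^d$ as the rows of a matrix $U\in\mathbb R^{n\times d}$. Symmetric $n\times n$ matrices $Q_1,\dots,Q_k$ define, for each $d$, a map

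$$\mathbf q:\mathbb R^{n\times d}\to\mathbb R^k,\qquad \mathbf q(U)=\big(\operatorname{Tr}U^TQ_1U,\dots,\operatorname{Tr}U^TQ_kU\big).$$

We denote its fiber over $a$ by $\mathcal X_d(a)$, and call $a$ *solvable* if $\mathcal X_d(a)\neq\emptyset$ for some $d$. Let $\mathcal Q$ be the linear span of the $Q_i$. For a subspace $L\subset\mathbb R^n$, let $L^d\subset\mathbb R^{n\times d}$ consist of the matrices with all columns in $L$.

System (1.1) corresponds to the forms $(x_i-x_j)^2$, where $x_0=0$. These forms are linearly independent and their sum is positive definite. Their linear combinations are called *stress matrices*.

Our first result contains Barvinok's theorem as the case $d=r(k)$.

**(1.3) Theorem.** *For any $Q_1,\dots,Q_k$, any solvable $a$, and any $d\ge r(k)$, the space $\mathcal X_d(a)$ is $(d-r(k)-1)$-connected.*

No smoothness, compactness, or general position is assumed.

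**(1.4) Corollary.** *For realizable weights and $d\ge r(k)$, the configuration space of $G$ in $\mathbb R^d$ is $(d-r(k)-1)$-connected. In particular, for $d>r(k)$ any two realizations are joined by a motion that preserves all edge lengths.*

This is sharp for all $k$ and all $d\ge r=r(k)$. Take the complete graph on $r+1$ vertices, add pendant edges until there are $k$ edges, and give every edge weight $1$. The configuration space is a product of spheres and the Stiefel manifold $V_r(\mathbb R^d)$ of orthonormal $r$-frames. That manifold is $(d-r-1)$-connected but not $(d-r)$-connected.

For a particular system the number of equations may be a poor guide, since the image of $\mathbf q$ can be convex in dimensions far below $r(k)$. Theorems of Toeplitz–Hausdorff type are classically deduced from connectedness of level sets (see [18]). Our main result goes in the opposite direction.

**(1.5) Theorem.** *Let $Q_1,\dots,Q_k$ be linearly independent, and suppose that $\mathcal Q$ contains a positive definite matrix. Let $p$ be a positive integer such that $\mathbf q\big((\ker\Omega)^p\big)$ is convex for every nonzero $\Omega\in\mathcal Q$. Then the following hold for every $d>p$.*

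(i) *For every solvable $a$, the space $\mathcal X_d(a)$ is $(d-p-2)$-connected.*

(ii) *For almost every solvable $a$, the Hessian of $\|\mathbf q(U)-a\|^2$ has at least $d-p$ negative eigenvalues at each critical point outside $\mathcal X_d(a)$. In particular, every local minimum is a solution.*

Neither $n$ nor $k$ enters these bounds. If $\mathcal Q$ consists of all symmetric matrices and $n\ge2$, we can take $p=n-1$, and the fiber $V_n(\mathbb R^d)$ shows that (i) is sharp.

For a graph $G$, let $p(G)$ be the least $p$ that satisfies the hypothesis. Barvinok's theorem gives $p(G)\le r(k)$. Let $G^2$ be obtained from $G$ by joining all pairs of vertices at distance two. In a molecule, the edge lengths of $G^2$ record the bond lengths and bond angles.

**(1.6) Corollary.** *For $d>p(G)$ and realizable weights, the configuration space of $G$ in $\mathbb R^d$ is $(d-p(G)-2)$-connected. If all realizable weights on $G^2$ are realizable in $\mathbb R^g$, then $p(G)\le g$.*

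*Proof.* The first assertion is Theorem 1.5(i). For the second, let $\Omega=\sum\omega_{ij}(x_i-x_j)^2$. The equation $\Omega U=0$ says that $\sum_j\omega_{ij}(v_i-v_j)=0$ at each vertex $i$. This condition depends only on the distances among $v_i$ and its neighbors, which are edge lengths of $G^2$. So a configuration with $\Omega U=0$, in any dimension, can be replaced by one in $\mathbb R^g$ with the same edge lengths and the same property. Hence $\mathbf q((\ker\Omega)^g)$ is closed under addition, and it is a convex cone. $\square$

The hypothesis on $G^2$ is $g$-realizability in the sense of Belk and Connelly [5]. A bound for $p(G)$ in terms of treewidth is given in (5.1).

Finally, we identify what limits the connectivity for a given graph. The answer comes from rigidity theory, a connection suggested in Section 4.3 of [3].

**(1.7) Stable Frameworks.** A *framework of dimension $s$* is a configuration $U\in\mathbb R^{n\times s}$ of rank $s$. A *flex* of $U$ is a matrix $\delta\in\mathbb R^{n\times s}$ in the kernel of the differential of $\mathbf q$ at $U$. The flexes $UA$ with $A$ skew-symmetric are *trivial*. We call $U$ *stable* if there is a stress matrix $\Omega$ such that

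(a) $\ker\Omega$ is the column space of $U$;

(b) $\Omega$ has at most one negative eigenvalue;

(c) $\operatorname{Tr}\delta^T\Omega\delta>0$ for every nontrivial flex $\delta$.

Let $s(G)$ be the largest dimension of a stable framework of $G$.

Condition (c) is the prestress stability of Connelly and Whiteley [14]. When $\Omega$ is positive semidefinite we get Connelly's super stability [13], whose dependence on the graph is studied in [20]. Matrices with one negative eigenvalue play a similar role in Colin de Verdière's invariant [12].

**(1.8) Theorem.** *Let $G$ be a connected graph with at least one edge, and let $d\ge2p(G)$; for instance, $d\ge 2r(k)$ suffices. For all realizable weights the configuration space of $G$ in $\mathbb R^d$ is $(d-s(G)-2)$-connected. For some realizable weights it is not $(d-s(G))$-connected.*

The closest earlier work is of two kinds. Agrachev [1] expressed the homology of an intersection of quadrics through the inertia of the matrices in $\mathcal Q$. A direct dimension count in that description gives vanishing of low-dimensional homology only when $d$ exceeds roughly $k$.

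In optimization, Burer and Monteiro [10] and their successors [6], [9], [11] exclude spurious local minima above Barvinok's bound, under smoothness or genericity assumptions. For general semidefinite programs this threshold is essentially optimal [23]. Our proof of Theorem 1.3 combines their treatment of rank-deficient critical points with Morse theory. Below the bound there are results for particular maps, such as sums of squares of univariate polynomials and on varieties of minimal degree [7], [17]. In Theorem 1.5 the forms are not perturbed, and the critical points may have full rank and be degenerate. The new ingredient that handles them is Proposition 3.3.

## 2. The Idea of the Proof. Least Squares and Morse Theory

We regard $\mathcal X_d(a)$ as the set of minima of a function on the contractible space $\mathbb R^{n\times d}$. If all other critical points have many descending directions, then this set is highly connected. We will show that, in general position, the descending directions at a critical point of high rank can be counted at a critical point of low rank. Convexity supplies the latter.

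For matrices of equal size put $\langle A,B\rangle=\operatorname{Tr}A^TB$. Let $W(L)$ be the space of symmetric matrices with range in $L$, and let $W_+(L)$ be its positive semidefinite cone. We write $\operatorname{ind}$ for the number of negative eigenvalues of a quadratic form. The *index* of a critical point is $\operatorname{ind}$ of its Hessian.

Assume that the $Q_i$ are linearly independent. We identify $\mathbb R^k$ with $\mathcal Q$ by $z\mapsto\sum z_iQ_i$, and denote the inner product and norm transported from $\mathbb R^k$ by $(\cdot,\cdot)$ and $\|\cdot\|$. Put $\pi(X)=\sum\langle Q_i,X\rangle Q_i$. Then

$$\mathbf q(U)=\pi(UU^T),\qquad (b,\pi(X))=\langle b,X\rangle\quad\text{for } b\in\mathcal Q .$$

The solvable right-hand sides form the convex cone $C=\pi(W_+(\mathbb R^n))$, which has nonempty interior. For $p\geq1$ the cone $\mathbf q(L^p)$ has convex hull $\pi(W_+(L))$, so it is convex exactly when it equals $\pi(W_+(L))$.

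The differential of $\mathbf q$ at $U$ is $\ell_U(\delta)=\pi(U\delta^T+\delta U^T)$, and $(b,\ell_U(\delta))=2\langle bU,\delta\rangle$. Put

$$f_a(U)=\|\mathbf q(U)-a\|^2,\qquad \Omega=\mathbf q(U)-a\in\mathcal Q .$$

Then $f_a(U+\delta)=f_a(U)+4\langle\Omega U,\delta\rangle+H(\delta)+O(|\delta|^3)$, where

$$(2.1)\qquad H(\delta)=\|\ell_U(\delta)\|^2+2\langle\delta,\Omega\delta\rangle .$$

So $U$ is critical if and only if $\Omega U=0$.

We use two standard facts. First, a real algebraic set is triangulable [8], and is therefore a retract of an open neighborhood. The second is the following (compare Section 22 of [19]).

**(2.2) Lemma.** *Let $f:\mathbb R^N\to\mathbb R$ be smooth with compact sublevel sets, and let $c<c'$ be regular values. Suppose that all critical points with $c<f<c'$ have index at least $\iota$. Then, up to homotopy, $\{f\le c'\}$ is obtained from $\{f\le c\}$ by attaching cells of dimension at least $\iota$.*

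*Proof.* Make $f$ a Morse function on $\{c<f<c'\}$ by a $C^2$-small perturbation with compact support in that set. The new critical points are close to old ones, so they have index at least $\iota$. Each contributes a cell whose dimension is its index. $\square$

**(2.3) Lemma.** *Suppose that $\mathcal Q$ contains a positive definite matrix, and let $\iota\ge1$. Suppose that, for a dense set of $a\in C$, all critical points of $f_a$ with $f_a>0$ have index at least $\iota$. Then $\mathcal X_d(a)$ is $(\iota-2)$-connected for every $a\in C$.*

*Proof.* The map $\mathbf q$ is proper. For $a$ in the dense set, a minimum of $f_a$ has index $0$ and is therefore a zero. The image of $\mathbf q$ is closed, so it equals $C$.

Fix any $a\in C$. By properness, for small $\varepsilon>0$ the set $\{f_a\le9\varepsilon^2\}$ retracts onto $\mathcal X_d(a)$. Choose $a'$ in the dense set with $\|a'-a\|<\varepsilon$, and a regular value $c\in(\varepsilon^2,4\varepsilon^2)$ of $f_{a'}$. Then $Y=\{f_{a'}\le c\}$ satisfies

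$$\mathcal X_d(a)\subset Y\subset\{f_a\le9\varepsilon^2\}.$$

A sphere of dimension at most $\iota-2$ in $\mathcal X_d(a)$ bounds a ball in some sublevel set of $f_{a'}$. By Lemma 2.2 the ball can be pushed into $Y$ with its boundary fixed. The retraction carries it into $\mathcal X_d(a)$. $\square$

For $\Omega\in\mathcal Q$ we use the notation

$$L=\ker\Omega,\qquad N=L^\perp,\qquad B=\{b\in\mathcal Q:\ x^Tbx=0\text{ for all }x\in L\}.$$

Each $b\in B$ maps $L$ into $N$, and the orthogonal complement of $B$ in $\mathcal Q$ is $B^\perp=\pi(W(L))$. Let $\Omega^+$ be the inverse of $\Omega$ on $N$, extended by zero on $L$. For $X\in W(L)$ define a quadratic form on $B$ by

$$\Gamma_X(b)=\langle b\,\Omega^+b,X\rangle .$$

If $X=VV^T$, then $\Gamma_X(b)=\langle bV,\Omega^+bV\rangle$. This is a pullback of a direct sum of copies of $\Omega^+$, one for each column of $V$. Hence

$$(2.4)\qquad \operatorname{ind}\Gamma_X\le\operatorname{rank}X\cdot\operatorname{ind}\Omega\qquad\text{for }X\in W_+(L).$$

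**(2.5) Lemma.** *Let $U$ be a critical point of $f_a$, put $\Omega=\mathbf q(U)-a$, and suppose that $\ell_U(L^d)=B^\perp$. Then*

$$\operatorname{ind}H\ge d\cdot\operatorname{ind}\Omega-\operatorname{ind}\Gamma_{UU^T}.$$

*Proof.* Define $J:B\to N^d$ by $Jb=bU$. For $\beta\in N^d$, the projection of $\ell_U(\beta)$ onto $B$ is $2J^*\beta$. By hypothesis we can choose $\alpha(\beta)\in L^d$, linear in $\beta$, so that $\ell_U(\alpha(\beta)+\beta)=2J^*\beta$. By (2.1),

$$H(\alpha(\beta)+\beta)=2h(\beta),\qquad h(\beta)=\langle\beta,\Omega\beta\rangle+2\|J^*\beta\|^2 .$$

Thus $\operatorname{ind}H\ge\operatorname{ind}h$.

On $N^d\oplus B$ consider the form $K(\beta,b)=\langle\beta,\Omega\beta\rangle+2\langle\beta,Jb\rangle-\frac12\|b\|^2$. Completing the square in either variable gives

$$K=h(\beta)-\tfrac12\|b-2J^*\beta\|^2=\langle\beta',\Omega\beta'\rangle-\Gamma_{UU^T}(b)-\tfrac12\|b\|^2,$$

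where $\beta'=\beta+\Omega^+Jb$. The first expression shows that $\operatorname{ind}K=\operatorname{ind}h+\dim B$. The second shows that $\operatorname{ind}K\ge d\cdot\operatorname{ind}\Omega+\dim B-\operatorname{ind}\Gamma_{UU^T}$. $\square$

When $U$ has rank $d$, Lemma 2.5 and (2.4) alone give no information. We need to replace $UU^T$ by a matrix of smaller rank.

## 3. General Position of the Right-Hand Side

The matrices of a given rank in $\mathcal Q$ form a semialgebraic set. Hence $\mathcal Q$ can be partitioned into finitely many smooth submanifolds $\Sigma$, on each of which the rank is constant [8]. We fix such a partition. No transversality is required of it.

**(3.1) Lemma.** *Let $\Omega\in\Sigma$ and let $b$ be tangent to $\Sigma$ at $\Omega$. Then $b\in B$, and there is $c\in\mathcal Q$ such that $\Gamma_X(b)=(c,\pi(X))$ for all $X\in W(L)$.*

*Proof.* Take a curve $\Omega(t)=\Omega+tb+t^2c+O(t^3)$ in $\Sigma$; here $c\in\mathcal Q$. Write it in blocks according to $\mathbb R^n=L\oplus N$. For small $t$ the $NN$-block is invertible, and the whole matrix has rank $\dim N$. So the Schur complement of that block vanishes:

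$$t\,b_{LL}+t^2\big(c_{LL}-b_{LN}\Omega_{NN}^{-1}b_{NL}\big)+O(t^3)=0 .$$

The coefficients of $t$ and $t^2$ give the two assertions. $\square$

**(3.2) Definition.** Fix $d$. For each $\Sigma$, the set $\{(\Omega,U):\Omega\in\Sigma,\ \Omega U=0\}$ is a smooth vector bundle over $\Sigma$. Consider on it the map

$$\Phi_\Sigma(\Omega,U)=\mathbf q(U)-\Omega .$$

We call $a\in\mathcal Q$ *regular* if it is a regular value of every $\Phi_\Sigma$.

By Sard's theorem almost every $a$ is regular. In particular, regular points are dense in $C$.

**(3.3) Proposition.** *Let $a$ be regular, let $U$ be a critical point of $f_a$, and put $\Omega=\mathbf q(U)-a$. Then $\ell_U(L^d)=B^\perp$, and for $X\in W(L)$ the form $\Gamma_X$ depends only on $\pi(X)$.*

*Proof.* Let $\Omega\in\Sigma$. Since $\Phi_\Sigma(\Omega,U)=a$, the differential of $\Phi_\Sigma$ at $(\Omega,U)$ has rank $k$. On the fiber $L^d$ of the bundle this differential is $\ell_U$. Therefore

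$$k\le\dim\Sigma+\dim\ell_U(L^d).$$

On the other hand, the tangent space of $\Sigma$ lies in $B$ by Lemma 3.1, and $\ell_U(L^d)\subset\pi(W(L))=B^\perp$. Since $\dim B+\dim B^\perp=k$, both inclusions are equalities. So every $b\in B$ is tangent to $\Sigma$, and Lemma 3.1 applies to it. $\square$

**(3.4) Corollary.** *Assume the hypotheses of Theorem 1.5. Let $a\in C$ be regular, and let $U$ be a critical point of $f_a$ with $\Omega=\mathbf q(U)-a\ne0$. Put $j=\operatorname{ind}\Omega$ and $\gamma=\operatorname{ind}\Gamma_{UU^T}$. Then $j\ge1$, $\gamma\le jp$, and the index of $U$ is at least $dj-\gamma$.*

*Proof.* Write $a=\pi(X)$ with $X$ positive semidefinite. Since $\Omega U=0$,

$$\langle\Omega,X\rangle=(\Omega,\mathbf q(U)-\Omega)=-\|\Omega\|^2<0,$$

so $j\ge1$. Since $\mathbf q(L^p)$ is convex, there is $V\in L^p$ with $\mathbf q(V)=\mathbf q(U)$. Proposition 3.3 gives $\Gamma_{UU^T}=\Gamma_{VV^T}$, and so $\gamma\le jp$ by (2.4). The last assertion follows from Proposition 3.3 and Lemma 2.5. $\square$

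## 4. Critical Points and Stable Frameworks

In this section $\mathcal Q$ is the space of stress matrices of $G$. For large $d$, the bound of Corollary 3.4 is smallest when $j=1$. We show that in this case $\gamma\le s(G)$.

First, $s(G)\ge1$. Choose a vertex $i\ne0$ whose removal leaves $G$ connected. Put $v_i=1$, put all other vertices at $0$, and let $\Omega$ be the sum of the forms of the edges not containing $i$. Conditions (a)–(c) of (1.7) hold.

For $\gamma\ge2$ we need two known results.

**(4.1) Proposition** (Asplund [2]). *If a point of a compact convex set in a finite-dimensional space lies in a face of dimension at most $m$, then it is a limit of points lying in exposed faces of dimension at most $m$. (The whole set counts as an exposed face.)*

**(4.2) Proposition** (Barvinok [4]). *Let $r\ge1$ and $\dim L\ge r+2$. If an affine subspace of codimension $\binom{r+2}2$ in $W(L)$ has a nonempty bounded intersection with $W_+(L)$, then this intersection contains a matrix of rank at most $r$.*

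**(4.3) Lemma.** *In Corollary 3.4 suppose that $j=1$ and $\gamma\ge2$. Let $B_0\subset B$ be a subspace of dimension $\gamma$ on which $\Gamma_{UU^T}$ is negative definite. Then there exist $M\in\mathcal Q$ and $V\in L^\gamma$ of rank $\gamma$, with column space $L'$, such that:*

(i) *the form $M$ is positive semidefinite on $L$, and its null space there is $L'$;*

(ii) *$\pi$ is injective on $W(L')$;*

(iii) *$\Gamma_{VV^T}$ is negative definite on $B_0$.*

*Proof.* Put $m=\binom{\gamma+1}2$. The cone $C_L=\pi(W_+(L))$ has a compact base, since $\mathcal Q$ contains a positive definite matrix. By Proposition 3.3, the rule $\Lambda(\pi(X))=\Gamma_X|_{B_0}$ defines a linear map from the span of $C_L$ to the $m$-dimensional space of forms on $B_0$.

The set $\{y\in C_L:\Lambda(y)=\Lambda(\mathbf q(U))\}$ is nonempty, closed, and convex, and contains no line. Let $y$ be one of its extreme points; note that $y\ne0$. The map $\Lambda$ is injective on the span of the smallest face of $C_L$ containing $y$, since otherwise $y$ would not be extreme. So that face has dimension at most $m$.

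Apply Proposition 4.1 to a base of $C_L$. We obtain a point $y'$ that lies in an exposed face of $C_L$ of dimension at most $m$ and is so close to $y$ that $\Lambda(y')$ is negative definite. The face is exposed by some $M\in\mathcal Q$ which is positive semidefinite on $L$. It equals $\pi(W_+(L'))$, where $L'$ is the null space of $M$ on $L$. Hence $\dim\pi(W(L'))\le m$.

The set $\{X\in W_+(L'):\pi(X)=y'\}$ is nonempty and bounded. By (2.4), all its members have rank at least $\gamma$. If $\dim\pi(W(L'))<m$, Barvinok's theorem [3] would give a member of smaller rank. So this dimension equals $m$. If $\dim L'>\gamma$, Proposition 4.2 with $r=\gamma-1$ would again give a member of smaller rank. So $\dim L'=\gamma$, and (ii) follows. Finally, write the unique member of the set as $VV^T$. $\square$

The kernel of $\Omega$ may be larger than $L'$. A perturbation removes the excess.

**(4.4) Lemma.** *Under the hypotheses of Lemma 4.3, the graph $G$ has a stable framework of dimension $\gamma$.*

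*Proof.* Let $L''$ be the orthogonal complement of $L'$ in $L$. By (ii), there is a subspace $\mathcal Q'\subset\mathcal Q$ which restricts isomorphically onto the space of forms on $L'$.

For small $\varepsilon$ and small $c\in\mathcal Q'$, eliminate the $NN$-block of $\Omega+\varepsilon(M+c)$. The Schur complement on $L$ is $\varepsilon S(\varepsilon,c)$, where $S$ is smooth and $S(0,c)=(M+c)_{LL}$. Next eliminate the $L''L''$-block of $S$, which is positive definite by (i). This leaves a form $R(\varepsilon,c)$ on $L'$ with

$$R(0,c)=c_{L'L'}+O(\|c\|^2).$$

By the implicit function theorem there is $c(\varepsilon)=O(\varepsilon)$ with $R(\varepsilon,c(\varepsilon))=0$. For small $\varepsilon>0$, the matrix

$$\Omega_\varepsilon=\Omega+\varepsilon M+\varepsilon c(\varepsilon)\in\mathcal Q$$

therefore has one negative eigenvalue and corank $\gamma$. The off-diagonal blocks in both eliminations are $O(\varepsilon)$. So $\ker\Omega_\varepsilon$ is the column space of a matrix $V_\varepsilon=V+O(\varepsilon)$. This gives (a) and (b) of (1.7).

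To prove (c), consider the nondegenerate form $\langle\beta,\Omega\beta\rangle$ on $N^\gamma$. It has exactly $\gamma$ negative eigenvalues. By (iii) it is negative definite on the $\gamma$-dimensional subspace $\{\Omega^+bV:b\in B_0\}$. Hence it is positive definite on the $\Omega$-orthogonal complement

$$P=\{\beta\in N^\gamma:\langle bV,\beta\rangle=0\text{ for all }b\in B_0\}.$$

Suppose that (c) fails along a sequence $\varepsilon\to0$. Trivial flexes are annihilated by $\Omega_\varepsilon$. So $V_\varepsilon$ has a flex $\delta_\varepsilon$ of norm one, orthogonal to its trivial flexes, with $\langle\delta_\varepsilon,\Omega_\varepsilon\delta_\varepsilon\rangle\le0$. Write $\delta_\varepsilon=\alpha_\varepsilon+\beta_\varepsilon$ with $\alpha_\varepsilon\in L^\gamma$ and $\beta_\varepsilon\in N^\gamma$. For $b\in B_0$ we have

$$0=\langle bV_\varepsilon,\delta_\varepsilon\rangle=\langle bV,\beta_\varepsilon\rangle+O(\varepsilon),$$

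so $\beta_\varepsilon$ is within $O(\varepsilon)$ of $P$. Consequently, for some constant $\kappa>0$,

$$\begin{aligned}0\ge\langle\delta_\varepsilon,\Omega_\varepsilon\delta_\varepsilon\rangle&\ge2\kappa|\beta_\varepsilon|^2+\varepsilon\langle\alpha_\varepsilon,M\alpha_\varepsilon\rangle-O(\varepsilon|\beta_\varepsilon|+\varepsilon^2)\\&\ge\kappa|\beta_\varepsilon|^2+\varepsilon\langle\alpha_\varepsilon,M\alpha_\varepsilon\rangle-O(\varepsilon^2).\end{aligned}$$

By (i), it follows that $\beta_\varepsilon\to0$ and $\langle\alpha_\varepsilon,M\alpha_\varepsilon\rangle\to0$. So a limit point $\delta$ of the $\delta_\varepsilon$ has its columns in $L'$; write $\delta=VA$. It is a flex of $V$, which means that $\pi(V(A+A^T)V^T)=0$. By (ii), $A$ is skew-symmetric. But $\delta$ has norm one and is orthogonal to the trivial flexes of $V$, a contradiction. $\square$

## 5. Proofs and Final Remarks

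*Proof of Theorem 1.5.* Let $a\in C$ be regular. By Corollary 3.4, every critical point of $f_a$ with $f_a>0$ has index at least $j(d-p)\ge d-p$. This is (ii). Part (i) follows from Lemma 2.3. $\square$

*Proof of Theorem 1.8.* Put $p=p(G)$ and $s=s(G)$, and consider a critical point as in Corollary 3.4. If $j\ge2$, its index is at least $2(d-p)\ge d$. If $j=1$, then $\gamma\le s$, by Lemma 4.4 when $\gamma\ge2$ and because $s\ge1$ otherwise. In all cases the index is at least $d-s$. Lemma 2.3 gives the first assertion, which is void if $d\le s$.

For the second assertion, note that $d>p$, so $\mathbf q$ maps $\mathbb R^{n\times d}$ onto $C$ by Theorem 1.5. Let $U$ be a stable framework of dimension $s$ with stress matrix $\Omega$, and put $L=\ker\Omega$.

The map $\pi$ is injective on $W(L)$. Indeed, suppose that $\pi(UAU^T)=0$ with $A$ symmetric. Then $UA$ is a flex annihilated by $\Omega$. By (c) it is trivial, so $A=0$.

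Suppose first that $\Omega$ is positive semidefinite. Every $V\in\mathcal X_d(\mathbf q(U))$ satisfies $\langle V,\Omega V\rangle=0$. Hence $V\in L^d$, and $VV^T=UU^T$ by injectivity. This fiber is therefore $V_s(\mathbb R^d)$, which is not $(d-s)$-connected.

Now suppose that $\operatorname{ind}\Omega=1$. Injectivity on $W(L)$ and convexity of $\mathbf q(L^p)$ give $s\le p<d$. For small $t>0$ put $a=\mathbf q(U)-t\Omega$. The matrix $(U,0)\in\mathbb R^{n\times d}$ is a critical point of $f_a$. Split $\delta=(\delta',\delta'')$ into its first $s$ and last $d-s$ columns. Then (2.1) becomes

$$H(\delta)=\big(\|\ell_U(\delta')\|^2+2t\langle\delta',\Omega\delta'\rangle\big)+2t\langle\delta'',\Omega\delta''\rangle .$$

By (c), for small $t$ the form in parentheses is positive semidefinite and vanishes only on trivial flexes. The last term has $d-s$ negative eigenvalues and null space $L^{d-s}$. So the null space of $H$ is exactly the tangent space to the $O(d)$-orbit of $(U,0)$. This orbit is thus a nondegenerate critical manifold of index $d-s$.

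Let $c$ be its critical value, and put $Y_\pm=\{f_a\le c\pm\varepsilon\}$ for small $\varepsilon>0$. By the Morse–Bott lemma, $f_a=c-|\xi|^2+|\eta|^2$ near the orbit, where $\xi$ and $\eta$ lie in the negative and positive normal bundles. The compact manifold $D=\{\xi=0,\ |\eta|^2\le2\varepsilon\}$ misses $Y_-$, and its boundary misses $Y_+$. The ball $\{\eta=0,\ |\xi|^2\le\varepsilon\}$ over one point of the orbit is a relative cycle of $(Y_+,Y_-)$, and it meets $D$ transversally in one point. Hence

$$H_{d-s}(Y_+,Y_-;\mathbb Z/2)\ne0 .$$

Each $Y_\pm$ is the preimage of a nonempty compact convex subset of $C$. Suppose that all fibers over $C$ were $(d-s)$-connected. By the Vietoris–Begle theorem [22], the reduced homology of the compact semialgebraic sets $Y_\pm$ with coefficients in $\mathbb Z/2$ would vanish in degrees up to $d-s$. The exact sequence of the pair would then force the group above to vanish, a contradiction. $\square$

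*Proof of Theorem 1.3.* Put $r=r(k)$. For $d=r$ the statement is Barvinok's theorem, so let $d>r$. We may discard linearly dependent equations.

By Proposition 3.3 of [3], there is a positive definite $F$ such that $F+\mathcal Q$ is transversal to each manifold of symmetric matrices of fixed rank. The tangent space to such a manifold at $\Omega$ consists of the forms vanishing on $\ker\Omega$. So for every $\Omega\in F+\mathcal Q$ the map $\pi$ is injective on $W(\ker\Omega)$. In particular, $\dim\ker\Omega\le r$.

For $t>0$ consider the function

$$g_t(U)=\langle U,FU\rangle+t\|\mathbf q(U)-a\|^2,$$

which has compact sublevel sets. At a critical point $U$ we have $\Omega U=0$, where $\Omega=F+2t(\mathbf q(U)-a)$. Hence $\operatorname{rank}U\le r$, and for every $V$,

$$g_t(V)=g_t(U)+\langle V,\Omega V\rangle+t\|\mathbf q(V)-\mathbf q(U)\|^2 .$$

If $\Omega$ is positive semidefinite, then $U$ is a global minimum. By the injectivity of $\pi$, the global minima are exactly the $V$ with $VV^T=UU^T$. They form a Stiefel manifold $Z$ of frames of at most $r$ vectors, which is $(d-r-1)$-connected.

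Otherwise choose $y$ with $y^T\Omega y<0$. For $\theta\in\mathbb R^d$ with $U\theta=0$ we have

$$g_t(U+y\theta^T)=g_t(U)+|\theta|^2\,y^T\Omega y+O(|\theta|^4),$$

so the index of $U$ is at least $d-r\geq 1$. The minimum of $g_t$ is therefore of the first kind.

Let $c>\min g_t$ be a regular value. Choose a tubular neighborhood of $Z$ inside $\{g_t<c\}$; it contains the sublevel set of some regular value above the minimum. By Lemma 2.2, a sphere of dimension at most $d-r-1$ in $\{g_t\le c\}$ can be pushed into this neighborhood, where it contracts. So $\{g_t\le c\}$ is $(d-r-1)$-connected.

Now take a sphere of dimension at most $d-r-1$ in $\mathcal X_d(a)$, and let $c_0$ be the maximum of $\langle U,FU\rangle$ on it. As $t\to\infty$, the compact sets $\{g_t\le c_0+1\}$ decrease, and their intersection lies in $\mathcal X_d(a)$. For large $t$ they therefore lie in a neighborhood that retracts onto $\mathcal X_d(a)$. Fix such a $t$ and a regular value $c\in(c_0,c_0+1)$. The sphere bounds a ball in $\{g_t\le c\}$, and the retraction carries that ball into $\mathcal X_d(a)$. $\square$

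**(5.1) Example. Graphs of Bounded Treewidth.** *If $G$ has treewidth $w$, then $p(G)\le3w+3$.*

Take a rooted tree decomposition with bags of size at most $w+1$ and at most two children per node. Assign each edge to one bag containing it. Let $\Omega=\sum\omega_{ij}(x_i-x_j)^2$ and $\Omega U=0$. For a node $\tau$ and a vertex $i$ in its bag, let $u_{\tau i}$ be the sum of $\omega_{ij}(v_i-v_j)$ over the edges $ij$ assigned to $\tau$ or its descendants.

Let $E_\tau$ be spanned by the $v_i$ in the bag of $\tau$ and the vectors $u_{\sigma i}$ of its children $\sigma$. Then $\dim E_\tau\le3w+3$, and $E_\tau$ contains the $u_{\tau i}$. Starting at the root, embed each $E_\tau$ by a linear isometry in $\mathbb R^{3w+3}$, agreeing with the parent's embedding on the intersection of the two spaces. The resulting configuration has the same edge lengths and satisfies the same recursions for the $u_{\tau i}$. At the highest node containing $i$ we have $u_{\tau i}=0$, so the new configuration is again annihilated by $\Omega$. This proves the bound.

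**(5.2) Computational Questions.** Section 4.2 of [3] proposes to construct realizations by semidefinite programming. Theorem 1.5(ii) supports a direct search in $\mathbb R^d$. For $d>p(G)$ and almost all realizable weights, every critical point of

$$\sum_{ij}\big(\|v_i-v_j\|^2-\rho_{ij}^2\big)^2$$

is either a realization or a point with a direction of negative curvature. By (5.1), dimension $3w+4$ suffices for graphs of treewidth $w$, whatever their size. We make no claim about running time.

**(5.3) Rigidity and Open Questions.** Suppose that a realization is rigid in $\mathbb R^d$ for some $d>r(k)$, in the sense that its $O(d)$-orbit is open in the configuration space. By Corollary 1.4 the orbit is the whole space. The Gram matrices of all realizations, in all dimensions, form a compact convex set whose extreme points have rank at most $r(k)$ [21]. This set therefore has only one extreme point. So local rigidity in dimension $r(k)+1$ implies uniqueness up to congruence in every dimension.

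Theorem 1.8 leaves two values for the worst-case connectivity. For complete graphs it is $d-s(G)-1$, and we do not know whether $d-s(G)-2$ occurs. We also do not know whether the range $d\ge2p(G)$ can be replaced by one depending linearly on $s(G)$. That would require control of the critical points whose stress matrices have several negative eigenvalues.
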